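\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Le}{\Lambda_{\rm eff}}
\newcommand{\Lb}{\Lambda_{\rm blind}}
\newcommand{\hyp}{\mathrm{NP}\not\subseteq\mathrm{BPP}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}
\title{The Limits of Efficient On-line Encoding\\ with Side Information at the Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-delay Wyner--Ziv (WZ) coding of individual sequences when the running time must be polynomial in the size of the side-information channel. Reani and Merhav showed that the best scalar code can be matched asymptotically, but their schemes are efficient only for restricted sets of encoders. We ask how well an efficient scheme can do against all scalar codes, in the worst case over channels. Our lower bounds for efficient schemes assume $\hyp$.

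In the first part, the distortion is an arbitrary fixed finite matrix, and source letters may carry tags which do not affect it. We give a single-letter formula for the minimax redundancy of schemes that do not know the channel, and approach it efficiently. We then prove that an efficient scheme of rate $R'$ which knows the channel does no better, up to an additive $\epsilon$ in distortion and $2\log(R'/\epsilon)+O(1)$ bits in the reference rate. As a corollary, the WZ rate-distortion function is NP-hard to approximate within any constant factor when the distortion matrix is part of the input.

In the second part, we obtain sharp constants for two standard distortion measures, without tags. Let the scheme and the reference codes have $M$ levels, with $M$ large. Under squared error on $[0,1]$, the best efficient redundancy is $(1+o(1))/(12M^2)$. This is the entire distortion of a uniform quantizer that ignores the side information, and variable-length prefix coding does not reduce it. Under Hamming distortion, the best efficient redundancy tends to $1/e$.
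\end{abstract}

\section{Introduction}
An encoder observes an individual sequence $x_1,\ldots,x_n$ and sends one index for each letter. The decoder also observes $y_1,\ldots,y_n$, the output of a discrete memoryless channel fed by the source, and must reproduce each letter at once. This is the zero-delay form of the Wyner--Ziv (WZ) problem \cite{WZ}. The redundancy of a scheme is its distortion per letter minus that of the best scalar code for the sequence at hand.

Without side information, the redundancy can be made to vanish \cite{LL,WM}, and for scalar quantizers this can be done efficiently \cite{GLL,GN}. Reani and Merhav \cite{RM} obtained vanishing redundancy with side information. They also identified a new obstacle: optimal cells need not be intervals, and there are exponentially many partitions of the alphabet. Their efficient schemes therefore compete only with small sets of encoders or with interval partitions. Off-line design is in a similar position, with globally optimal algorithms for contiguous cells \cite{ME} and iterative local methods \cite{TLB}. A second restriction, shared by \cite{RM} and \cite{MZ}, is that the channel is known. Bounds for block coding over a class of channels appear in \cite{WK}.

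Some hardness is classical. Zero-error coding with side information is graph coloring \cite{Wit}, and exact code design is NP-hard \cite{KTRR}. Recently, Wyner's common information and the information bottleneck were shown to be NP-hard to compute to inverse-polynomial accuracy \cite{BV}. These results do not tell us how much distortion an efficient WZ scheme must lose. That is the question addressed here. Our main finding is that, in the worst case, the cost of efficiency is essentially the cost of not knowing the channel.

In the first part of the paper, the distortion is given by any fixed finite matrix, and the source alphabet grows through tags that do not affect the distortion. Let $\Lambda(M,M')$ be the largest possible advantage of an $M$-level code whose encoder sees the side information over the best $M'$-level WZ code. Theorem \ref{blind} shows that this is exactly the minimax redundancy for an unknown channel, and that an efficient scheme with a single random encoder approaches it. Theorem \ref{main} shows that, if $\hyp$, efficient schemes which know the channel obey nearly the same bound. The slack is an additive $\epsilon$ and $2\log(R'/\epsilon)+O(1)$ bits of reference rate, where $R'=\log M'$. It follows that the WZ rate-distortion function, for general distortion matrices, has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$. The ordinary rate-distortion function, in contrast, is a convex program of polynomial size.

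In the second part, we treat the two distortion measures singled out in \cite{RM}. For squared error, Theorem \ref{mse} constructs sources that have negligible distortion with a constant number of levels, but for which it is NP-hard to find an $M'$-level quantizer with distortion below $(1-\epsilon)/(12M'^2)$. The constant depends on $\epsilon$ and not on $M'$. For Hamming distortion, Theorem \ref{ham} finds the limiting efficient redundancy at high rates, again assuming $\hyp$.

Our reductions for Theorems \ref{main} and \ref{mse} start from the 2-to-1 games theorem \cite{DKKMS,KMS}. They use the noise inequality and the influence decoding which Dinur, Mossel and Regev \cite{DMR} developed for coloring. Two further ingredients are needed. (i) We construct a channel that hides an arbitrary function of the source and the side information, so that revealing it costs few bits but requires solving an NP-hard problem. (ii) For squared error, we show that cells which are spread out must pay for it, uniformly in the rate. Theorem \ref{ham} is closer to earlier work. It adapts the covering reductions of \cite{Fei,FHKS,KLMM}, and a similar threshold is known in one-shot channel coding \cite{BF}.

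Section 2 contains the definitions. Section 3 presents the efficient scheme, and Section 4 proves the general converse. Section 5 deals with squared error, at fixed and variable rate, and Section 6 with Hamming distortion.

\section{Definition of Efficient On-line WZ Schemes}
We write $[M]=\{1,\ldots,M\}$ and $x^n=(x_1,\ldots,x_n)$. The base of $\log$ is 2.

\subsection{Definition of the reference set of source codes}
An \emph{instance} consists of finite alphabets $\cX,\cY$ and a channel $P_{Y|X}$, given as a table of rational numbers of total length $N$ bits. We consider three families of instances, each with a distortion measure $\rho$ taking values in $[0,1]$.
\begin{itemize}
\item \emph{General distortion.} A finite rational matrix $\rho_0:\cS\times\hat{\cX}\to[0,1]$ is fixed. The source alphabet is $\cS\times\cT$, where $\cT$ is any finite set of \emph{tags}, and $\rho((s,t),\hat x)=\rho_0(s,\hat x)$. A tag affects only the side information, much as the least significant digits of a real sample do.
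\item \emph{Squared error.} Here $\cX=\{0,1/K,\ldots,1\}$ for any $K$, and $\rho(x,\hat x)=(x-\hat x)^2$ with $\hat x\in[0,1]$.
\item \emph{Hamming distortion.} Here $\hat\cX=\cX$ is any finite set, and $\rho(x,\hat x)=1\{x\ne\hat x\}$.
\end{itemize}
An $M$-level scalar code is a pair $e:\cX\to[M]$, $d:[M]\times\cY\to\hat\cX$. The reference set contains all such pairs. For a joint distribution $P$ of $(X,Y)$, let
\[
D_M(P)=\min_{e,d}\E\rho(X,d(e(X),Y)),\qquad
\bar D_M(P)=\min_{\phi,d}\E\rho(X,d(\phi(X,Y),Y)),
\]
where $\phi:\cX\times\cY\to[M]$ is an encoder that sees the side information.

\subsection{Efficient schemes and blind schemes}
An on-line scheme with $M'\ge2$ levels sends at time $i$ an index $z_i\in[M']$ depending on $x^i$, and outputs $\hat x_i$ depending on $(z^i,y^i)$. The horizon $n$ is known. Our converses allow common randomness, while our schemes use only private randomness. As in \cite{RM}, the redundancy on $x^n$ is
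\begin{equation}
\frac1n\E\sum_{i=1}^n\rho(x_i,\hat x_i)-\min_{e,d}\frac1n\E\sum_{i=1}^n\rho(x_i,d(e(x_i),Y_i)),
\label{red}
\end{equation}
where the minimum is over $M$-level codes. The numbers $M$ and $M'$ do not grow with $N$.

A scheme is \emph{efficient} if it is a randomized algorithm which receives the instance and runs in time polynomial in $N$ and $n$. It \emph{guarantees} $\lambda$ if, for some polynomial $n_0$, (\ref{red}) is at most $\lambda$ for all instances of the family, all $n\ge n_0(N)$ and all $x^n$. Let $\Le(M,M')$ be the infimum of the values guaranteed by efficient schemes. Without the bound on the running time, every $\lambda>0$ could be guaranteed for $M'\ge M$, by \cite[Theorem 1]{RM}.

A scheme is \emph{blind} if it is given the alphabets but not the channel. Define $\Lb(M,M')$ in the same way for blind schemes, with unlimited running time and with $n_0$ any function of the alphabets.

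We say that it is NP-hard to distinguish two cases if a polynomial-time map sends satisfiable formulas to the first case and unsatisfiable formulas to the second. Joint distributions are always given as rational tables.

\begin{lemma}\label{gap}
Suppose that, within a family, it is NP-hard to distinguish $D_M(P)\le a$ from $D_{M'}(P)\ge b$, for constants $a<b$. If $\hyp$, then $\Le(M,M')\ge b-a$.
\end{lemma}
\pf Let an efficient scheme guarantee $\lambda<b-a$. Simulate it on $n_0(N)$ independent pairs drawn from $P$. In the first case, its expected distortion per letter is at most $a+\lambda$. In the second case, condition on the past pairs and on all the randomness of the scheme. The scheme then acts on the current pair as an $M'$-level scalar code, so its expected distortion is at least $b$. A constant number of runs distinguishes the cases with bounded error. \done

\section{An Efficient Scheme That Does Not Use the Channel}
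Fix $\rho_0$ and define
\begin{equation}
\Lambda(M,M')=\sup_{P_0}\,[D_{M'}(P_0)-\bar D_M(P_0)].
\label{lam}
\end{equation}
The supremum is over distributions of pairs $(S,Y_0)$, with $S\in\cS$ and $Y_0$ in any finite set.

\begin{theorem}\label{blind}
In the general distortion family, $\Lb(M,M')=\Lambda(M,M')$. Moreover, every $\lambda>\Lambda(M,M')$ is guaranteed by a scheme that is both blind and efficient.
\end{theorem}
\pf For $e:\cS\to[M']$ and a distribution $p$ on $\cS$, put
\[
G(e,p)=\min_{d:[M']\to\hat\cX}\E_p\rho_0(S,d(e(S)))-\min_{\mathcal C\subseteq\hat\cX,\,|\mathcal C|\le M}\E_p\min_{\hat x\in\mathcal C}\rho_0(S,\hat x).
\]
The bracket in (\ref{lam}) equals $\min_e\sum_yP_0(y)G(e,P_0(\cdot|y))$, and every finite mixture of distributions $p$ arises in this way. There are finitely many encoders. By the minimax theorem, there is a distribution $\Pi$ on them with
\begin{equation}
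\E_{e\sim\Pi}G(e,p)\le\Lambda(M,M')\quad\mbox{for all }p.
\label{pi}
\end{equation}
It does not depend on the instance, so an arbitrarily accurate rational approximation can be built into the algorithm.

Let $s_i$ be the first component of $x_i$. Divide time into blocks of length $l=\lceil n^{1/3}\rceil$, and set
\[
h=\lceil\log(l|\cS|M')\rceil,\qquad A=M'|\cY|\ln|\hat\cX|,\qquad\theta=\sqrt{8A/\lfloor n/l\rfloor}.
\]
The on-line algorithm combines the product form of the decoder weights from \cite{RM} with random sampling, as in label-efficient prediction \cite[Chapter 6]{CL}.
\begin{enumerate}
\item The encoder draws $e\sim\Pi$ once.
\item At the start of each block except the first, it picks a uniform position $i$ in the preceding block. It spends $h$ channel symbols to send this position, $s_i$ and $e(s_i)$. The decoder outputs arbitrary letters meanwhile.
\item Independently for each $(z,y)$, the decoder sets $d(z,y)=\hat x$ with probability proportional to $\exp\{-\theta\sum_i\rho_0(s_i,\hat x)\}$. The sum is over the sampled positions with $e(s_i)=z$ and $y_i=y$.
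\item The rest of the block is coded with $(e,d)$.
\end{enumerate}
This takes polynomial time, with negligible rounding errors.

Fix $x^n,y^n$ and $e$. Step 3 is exponential weighting over all $\exp(A)$ decoders. Its regret on the sampled letters is at most $\sqrt{An/(2l)}$ \cite[Theorem 2.2]{CL}. The decoder used in a block is independent of the position sampled from that block. Multiplying by $l$ and taking expectations, we find that the distortion per letter exceeds that of the best decoder for $e$ by at most
\[
\sqrt{Al/(2n)}+h/l+l/n.
\]
This falls below any positive constant at a value of $n$ polynomial in $N$. For each $y$, a reference code uses at most $M$ reproduction letters. Apply (\ref{pi}) to the empirical distribution of the letters $s_i$ with $y_i=y$, and average over $y$. This proves the direct part, even for every individual pair $(x^n,y^n)$.

The converse is the usual argument for the index function in one-way communication. Fix $P_0$, and let $\phi$, with values in $\mathbb Z_M$, attain $\bar D_M(P_0)$. Let the tag $T$ be uniform on $\mathbb Z_M^L$ and independent of $(S,Y_0)$. For $i\in[L]$, consider the channel with output $(Y_0,\,T_i+\phi(S,Y_0))$. On this channel, the code that sends $T_i$ has distortion $\bar D_M(P_0)$.

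For any encoder $Z=e(S,T)$ with $M'$ levels, independence of the $T_i$ gives $\sum_iI(T_i;S,Y_0,Z)\le\ln M'$, in nats. If $T_i$ were independent of $(S,Y_0,Z)$, the second output would be useless and the distortion would be at least $D_{M'}(P_0)$. By Pinsker's inequality, the distortion of $e$ with its best decoder, averaged over $i$, is at least $D_{M'}(P_0)-\sqrt{\ln M'/(2L)}$.

Now feed a blind scheme with i.i.d.\ letters. The law of the encoder it uses at any given time does not depend on $i$. Hence its redundancy, for some $i$ and some $x^n$, is at least $D_{M'}(P_0)-\bar D_M(P_0)-\sqrt{\ln M'/(2L)}$. Let $L\to\infty$ and optimize over $P_0$. \done

\section{A Converse for General Distortion Measures}
The encoder of Section 3 adapts neither to the source nor to the channel. Our main result says that, in the worst case, efficient adaptation gains almost nothing.

\begin{theorem}\label{main}
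Consider the general distortion family of any matrix $\rho_0$. Let $J,M'\ge2$, $m\ge36$ and $M\ge Jm$ be integers. For every fixed rational $P_0$ and every $\xi>0$, it is NP-hard to distinguish
\begin{equation}
D_M(P)\le\bar D_J(P_0)+\xi\quad\mbox{from}\quad D_{M'}(P)\ge D_{M'}(P_0)-\frac{6\ln(M'+1)}{\sqrt m}-\xi.
\label{maingap}
\end{equation}
Consequently, if $\hyp$, then
\begin{equation}
\Lambda(J,M')-\frac{6\ln(M'+1)}{\sqrt m}\ \le\ \Le(M,M')\ \le\ \Lambda(M,M').
\label{sandwich}
\end{equation}
\end{theorem}
\noindent\textbf{Remark.} The subtracted term is at most $\epsilon$ once $\log m=2\log(R'/\epsilon)+O(1)$. This slack does not depend on $\rho_0$. If the letters are vectors of dimension $k$, coded at fixed rates per component, it amounts to $O((\log k)/k)$ bits per component. We do not know whether it can be reduced to a constant for every matrix.

\subsection{Two known results}
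A \emph{2-to-1 game} is a bipartite graph with a rational probability distribution on its edges $(v,u)$. Each edge carries a map $\pi:[2L]\to[L]$ whose fibers have size two. A labeling $\ell$ satisfies the edge if $\pi(\ell(v))=\ell(u)$. The value of the game is the largest probability of a satisfied edge.

\medskip\noindent\textbf{Fact A} \cite{DKKMS,KMS}. \emph{For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.}\medskip

Let $\Omega$ be a finite set with the uniform measure. Expand $f:\Omega^L\to[0,1]$ in a product orthonormal basis that contains the constant function. The influence $I_a^{\le k}(f)$ is the sum of the squared coefficients of the basis functions which depend on coordinate $a$ and on at most $k$ coordinates. It is convex in $f$ and at most 1, and $\sum_aI_a^{\le k}(f)\le k$. If the coordinates are merged in pairs, then $I^{\le k}$ of a pair is at most the sum of $I^{\le2k}$ of its two members \cite[Claim 2.7]{DMR}.

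\medskip\noindent\textbf{Fact B.} \emph{Let $\Phi$ be a symmetric Markov kernel on $\Omega$ whose eigenvalues on mean-zero functions have modulus at most $\theta<1$. For every $\eta>0$ there are $k$ and $\gamma\in(0,1)$, independent of $L$, such that all $f,h:\Omega^L\to[0,1]$ with $\max_aI_a^{\le k}(f)<\gamma$ satisfy}
\[
\langle f,\Phi^{\otimes L}h\rangle\ge(\E f\cdot\E h)^{1/(1-\theta)}-\eta.
\]
Theorem 3.1 of \cite{DMR} states this with the first term replaced by the probability that two standard Gaussians, of correlation at most $\theta$, fall in opposite half-lines of measures $\E f$ and $\E h$. Borell's reverse hypercontractive inequality \cite{Bor}, with both exponents equal to $1-\theta$, bounds that probability as displayed.

\subsection{Hiding an index in the side information}
In the next lemma, an index $j$ determines how a tag $T$ depends on a variable $W$ known to the decoder. In one case, a short description of $T$ reveals $j$. In the other, the joint behavior of $W$ and any short description of $T$ is nearly the same for all $j$.

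\begin{lemma}\label{hide}
Fix $J\ge2$, $m\ge36$ and $\eta>0$, and put $\delta=6/\sqrt m$. From a Boolean formula, one can compute in polynomial time a distribution of $W\in\cW$, a function $U=U(W)$, and channels $P_j(t|w)$, $j\in[J]$, with outputs in a set $\cT$, such that the following hold.
\begin{enumerate}
\item[(a)] The law of $(U,T)$ is the same for all $j$.
\item[(b)] If the formula is satisfiable, there are $e_0:\cT\to[Jm]$ and $d_0$ with $P_j\{d_0(e_0(T),W)\ne j\}\le\eta$ for all $j$.
\item[(c)] If it is not, then for each $f:\cT\to[0,1]$ there is a set of exceptional values of $U$, of probability at most $\eta$. For every other value $u$, every $j$ and every $h:\cW\to[0,1]$,
\begin{equation}
\E_j[f(T)h(W)\,|\,u]\ge\big(\E[f(T)|u]\,\E[h(W)|u]\big)^{1+\delta}-\eta.
\label{rev}
\end{equation}
\end{enumerate}
\end{lemma}
\pf \emph{One coordinate.} Let $q=Jm$, and let $\cP$ be the set of maps $\sigma:[q]\to[J]$ whose fibers all have size $m$. Given $j$ and $\sigma$, draw a pair $\tau\in[q]^2$ as follows. Its first entry is uniform on $\sigma^{-1}(j)$. With probability $1/q$ the second entry equals the first, and otherwise it is uniform on the rest of $\sigma^{-1}(j)$.

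Let $\nu_j$ be the law of $(\tau,\sigma)$ for uniform $\sigma$. The marginal of $\tau$ is invariant under permutations of $[q]$ and gives mass $1/q$ to the diagonal. It is therefore uniform on $[q]^2$.

Let $\Gamma$ be the kernel of the two steps $\tau\to\sigma\to\tau'$ under $\nu_j$, and $\Gamma'$ that of $\sigma\to\tau\to\sigma'$. They have the same nonzero eigenvalues, with multiplicity. Condition on $\tau$ and on whether $\tau'$ is diagonal. Then $\tau'$ shares a symbol with $\tau$ with probability at most $4/m$. If it shares none, it is uniform, by symmetry, among the pairs of its kind that avoid the symbols of $\tau$. A uniform pair has the same description, with $4/q$ in place of $4/m$. So every row of $\Gamma$ is within total variation $4/m$ of uniform, and $\|\Gamma\varphi\|_\infty\le(8/m)\|\varphi\|_\infty$ for every mean-zero $\varphi$.

On $\Omega=[q]^2\times\cP$, define the symmetric Markov kernel
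\[
\Phi_j\big((\tau,\sigma),(\tau',\sigma')\big)=|\Omega|\,\nu_j(\tau,\sigma')\,\nu_j(\tau',\sigma).
\]
We have $\Phi_j^2=\Gamma\otimes\Gamma'$. Hence Fact B applies with $\theta=\sqrt{8/m}\le\delta/2\le1/2$, for which $1/(1-\theta)\le1+\delta$. Take $k$ and $\gamma$ from Fact B, valid for all $j$.

\emph{The construction.} Take the game given by Fact A with $\zeta=\eta\gamma^2/(16k)$. Draw an edge $(v,u)$, with map $\pi$, and independent uniform $\sigma_1,\ldots,\sigma_L\in\cP$. Draw $c\in[q]^{2L}$ by sampling the two coordinates in $\pi^{-1}(a)$ from $\nu_j(\cdot|\sigma_a)$, independently for $a\in[L]$. Set
\[
U=u,\qquad W=(u,\sigma_1,\ldots,\sigma_L),\qquad T=(v,c).
\]
Since $q$ and $L$ are constants, all tables have polynomial size. Given the edge, $c$ is uniform for every $j$, which proves (a).

For (b), let $\ell$ be a labeling of value at least $1-\zeta$. Take $e_0(v,c)=c_{\ell(v)}$ and $d_0(z,W)=\sigma_{\ell(u)}(z)$. The output is $j$ whenever the edge is satisfied.

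For (c), regard $f(v,\cdot)$ as a function on $([q]^2)^L$ by pairing its coordinates according to $\pi$. Let $F_u$ be its average over the edges at $u$, so that $\E F_u=\E[f(T)|u]$. View $F_u$ and $h(u,\cdot)$ as functions on $\Omega^L$. The left side of (\ref{rev}) is then $\langle F_u,\Phi_j^{\otimes L}h(u,\cdot)\rangle$. Call $u$ exceptional if $I_a^{\le k}(F_u)\ge\gamma$ for some $a$. For all other $u$, Fact B gives (\ref{rev}).

Label each exceptional $u$ by such an $a$. Label each $v$ by a random element of
\[
\{b:I_b^{\le2k}(f(v,\cdot))\ge\gamma/4\},
\]
if this set is nonempty. Its size is at most $8k/\gamma$. By convexity, an edge at an exceptional $u$ has probability at least $\gamma/2$ of giving the pair $\pi^{-1}(a)$ influence at least $\gamma/2$. One member of that pair then belongs to the displayed set. So the value of the game is at least $\Pr\{U\mbox{ exceptional}\}\,\gamma^2/(16k)$. As the value is at most $\zeta$, this probability is at most $\eta$. \done

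\subsection{Proof of Theorem \ref{main}}
Let $(S,Y_0)\sim P_0$, and let $\phi$ attain $\bar D_J(P_0)$. Apply Lemma \ref{hide}. Draw $W$ independently of $(S,Y_0)$, and draw $T$ from $P_j(\cdot|W)$ with $j=\phi(S,Y_0)$. Let $P$ be the law of
\[
X=(S,T),\qquad Y=(Y_0,W).
\]
If the formula is satisfiable, the encoder sends $e_0(T)$, and the decoder recovers $\phi(S,Y_0)$ except with probability $\eta$. Thus $D_M(P)\le\bar D_J(P_0)+\eta$.

Otherwise, let $(e,d)$ be any $M'$-level code, and define
\[
f_{s,z}(t)=1\{e(s,t)=z\},\qquad h_{s,y,z}(w)=\rho_0(s,d(z,y,w)),
\]
\[
a_{s,y,z}(u)=\E[f_{s,z}(T)|u]\ \E[h_{s,y,z}(W)|u].
\]
We have $\sum_za_{s,y,z}\le1$ and $a-a^{1+\delta}\le\delta a\ln(1/a)$. Hence $\sum_z(a_{s,y,z}-a_{s,y,z}^{1+\delta})\le\delta\ln(M'+1)$. By part (c) of the lemma, the distortion of the code is
\begin{align*}
&\sum_{s,y}P_0(s,y)\sum_z\E_{\phi(s,y)}[f_{s,z}(T)h_{s,y,z}(W)]\\
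&\qquad\ge\E\sum_{s,y}P_0(s,y)\sum_za_{s,y,z}(U)-\delta\ln(M'+1)-2M'\eta.
\end{align*}
The first term on the right is the distortion of a random scalar code for $P_0$: draw $U$, draw $T'$ and $W'$ independently given $U$, and use $e(\cdot,T')$ and $d(\cdot,\cdot,W')$. It is therefore at least $D_{M'}(P_0)$. The choice $\eta=\xi/(2M')$ gives (\ref{maingap}).

The upper bound in (\ref{sandwich}) is Theorem \ref{blind}. A positive lower bound follows from Lemma \ref{gap}, because rational $P_0$ suffice in (\ref{lam}) by continuity. Finally, $\Le\ge0$ always holds, as constant source sequences show. \done

\subsection{Schemes with delay and the WZ rate-distortion function}
Let $R_{WZ}(D)$ be the minimum of $I(X;V|Y)$, in bits, over Markov chains $V-X-Y$ and decoders $d$ with $\E\rho(X,d(V,Y))\le D$.

\begin{corollary}\label{wz}
For every $\epsilon\in(0,1/2)$ there is a constant $c$ with the following property. For every $R'\ge1$, there is a zero-one matrix $\rho_0$ in whose family it is NP-hard to distinguish
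\[
D_{\lfloor cR'^2\rfloor}(P)\le\epsilon\quad\mbox{from}\quad R_{WZ}(1-\epsilon)>R'.
\]
In particular, when the distortion matrix is part of the input, $R_{WZ}(1/2)$ is NP-hard to approximate within any constant factor.
\end{corollary}
\pf We first show that
\begin{equation}
R_{WZ}(D)\le R'\quad\Longrightarrow\quad D_{M'}(P)\le D+\frac{2(R'+1)}{\ln M'}+\frac1{\sqrt{M'}}.
\label{oneshot}
\end{equation}
This is the Poisson matching argument of Li and Anantharam \cite{LA}. Take an optimal $V$ and independent unit exponential variables $E_{v,z}$, $z\in[M']$. The encoder minimizes $E_{v,z}/P(v|X)$ over $(v,z)$ and sends $z$. The decoder minimizes $E_{v',z}/P(v'|Y)$ over $v'$.

The encoder's $v$ has law $P(\cdot|X)$, and the minimum value $t$ is independent of the minimizer, with mean $1/M'$. Given both, the other variables are unit exponentials shifted to the right. So each $v'\ne v$ beats $v$ at the decoder with probability at most $tP(v|X)P(v'|Y)/P(v|Y)$. The error probability is thus at most $\E\min\{1,\exp(\iota)/M'\}$, where $\iota=\ln[P(V|X)/P(V|Y)]$. Since $\E\iota\le R'$ and $\E\exp(-\iota)\le1$, we have $\E\iota_+\le R'+1$. Markov's inequality at $\frac12\ln M'$ gives (\ref{oneshot}), after fixing a good value of the random variables $E_{v,z}$.

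Next we choose $P_0$. Let $S$ be uniform on $[b]^k$, let $\hat\cX=[k]\times[b]$, and let $\rho_0(s,(i,a))=1\{s_i\ne a\}$. The side information $Y_0$ is a list of $J$ elements of $\hat\cX$. A uniformly chosen position holds $A=(I,S_I)$, with $I$ uniform, and the other entries are independent and uniform. Clearly $\bar D_J(P_0)=0$.

Let $Z=e(S)$ have $M'$ levels, so that $I(A;Z)\le(\ln M')/k$ nats. If $Z$ were independent of $A$, the position of $A$ would be independent of $(Z,Y_0)$. Allowing for repeated entries and using Pinsker's inequality, the decoder outputs $A$ with probability at most
\[
1/J+J^2/(kb)+\sqrt{\ln M'/(2k)}.
\]
Any other correct output has $i\ne I$. A union bound over $z$ shows that this has probability at most $M'/b$. Hence $D_{M'}(P_0)\ge1-2/J$ for large $k$ and $b$.

Put $\epsilon'=\epsilon/6$ and $J=\lceil1/\epsilon'\rceil$. Choose $M'$ with $\ln M'=O_\epsilon(R')$, so that the excess in (\ref{oneshot}) is at most $\epsilon'$. Apply (\ref{maingap}) with $\xi=\epsilon'$ and $m=\lceil(6\ln(M'+1)/\epsilon')^2\rceil=O_\epsilon(R'^2)$. In the first case, $D_{Jm}(P)\le\epsilon'$. In the second, $D_{M'}(P)\ge1-4\epsilon'$, and (\ref{oneshot}) forces $R_{WZ}(1-\epsilon)>R'$. Finally, $R_{WZ}(1/2)$ is at most $\log(cR'^2)$ in the first case and exceeds $R'$ in the second. \done

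\noindent\textbf{Remark.} By the WZ converse, the proof of Lemma \ref{gap} now applies to block codes. So if $\hyp$, no efficient scheme of rate $R'$ for these matrices, whatever its delay, guarantees a redundancy below $1-2\epsilon$ against scalar codes of rate $2\log R'+O_\epsilon(1)$.

\section{Squared Error: Fixed-Rate and Variable-Rate Quantizers}
For squared error, the additive term in (\ref{sandwich}) is too large, since the distortions of interest are of order $M'^{-2}$. A finer argument gives the sharp constant, and it also covers variable rates. In a \emph{variable-rate scheme}, each letter is sent as a word of a binary prefix code, which may depend on the earlier words and on common randomness.

\begin{theorem}\label{mse}
Consider the squared error family. For every $\epsilon\in(0,1)$ there is an $M_0$ such that, for every $M'\ge2$ and $\xi>0$, it is NP-hard to distinguish the following cases.
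\begin{enumerate}
\item[(i)] $D_{M_0}(P)\le\xi$.
\item[(ii)] Every scalar code, with any number of levels and any real lengths $l(z)$ satisfying $\sum_z2^{-l(z)}\le1$, has distortion at least
\begin{equation}
\frac{1-\epsilon}{12M'^2}\Big[1+2\ln2\,\big(\log M'-\E\,l(e(X))\big)\Big]-\xi.
\label{line}
\end{equation}
\end{enumerate}
Consequently, if $\hyp$, then for all $M\ge M_0$ and $M'\ge2$,
\begin{equation}
\frac{1-\epsilon}{12M'^2}\ \le\ \Le(M,M')\ \le\ \frac1{12(M'-1)^2}.
\label{msebound}
\end{equation}
The lower bound also holds for efficient variable-rate schemes whose expected rate on every sequence is at most $\log M'$.
\end{theorem}
We prove this with $1-6\epsilon$ in place of $1-\epsilon$, for rational $\epsilon<1/6$, which is enough. Write $Q=M'$, and rescale the source to $[0,Q)$.

\subsection{Definition of the side information}
The decoder will see a list of $J$ candidates for the source value. The list usually lies in a short window, which prevents a cell from beating an interval. Occasionally it lies in a longer window, which penalizes cells with distant pieces.

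Regard $[0,Q)$ as a circle, with distance $\|s-s'\|\le|s-s'|$. Let $B$ be a positive integer. Choose a width $\omega$ equal to $\min(B,Q)$ with probability $1-\epsilon$, and to $\min(4^k,Q)$ with probability $\epsilon2^{-k}$, $k=1,2,\ldots$. Choose $\alpha$ uniformly on the circle. Given $(\omega,\alpha)$, let $S_1,\ldots,S_J$ be independent and uniform on the arc $[\alpha,\alpha+\omega)$.

\subsection{The distortion of a single cell}
In the next lemma, $\mu(s)$ stands for the probability that the value $s$, with its tag, falls in a given cell. The variable $g_j(s)$ stands for the same probability given $W$ and the hidden index $j$.

\begin{lemma}\label{cell}
There are $B$, an even $J$ and $\delta_0\in(0,1/2]$, depending only on $\epsilon$, such that the following holds for all $Q\ge2$ and $\eta\le\min(\delta_0,Q^{-3})$. Let $\mu:[0,Q)\to[0,1]$ be measurable, with $p=\int\mu$. Let $g_j(s)\in[0,1]$ be measurable in $s$ and defined on a finite probability space, independent of $(\omega,\alpha,S_1,\ldots,S_J)$. Suppose that, for all $j$, $s$ and all events $A$ of that space,
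\begin{equation}
\E[g_j(s)1_A]\ge(\mu(s)\Pr A)^{1+\delta_0}-\eta.
\label{ghyp}
\end{equation}
Then
\begin{equation}
C:=Q\,\E\min_{c\in\mathbb R}\frac1J\sum_{j=1}^Jg_j(S_j)(S_j-c)^2\ \ge\ \frac{1-6\epsilon}{12}\,p\,(1+2\ln p).
\label{cellbound}
\end{equation}
\end{lemma}
\pf \emph{Step 1: distant pieces are costly.} Write $\mu(s,s')=\min\{\mu(s),\mu(s')\}$. Apply (\ref{ghyp}) to $g_i(s)$ on $A=\{g_i(s)\le g_j(s')\}$, and to $g_j(s')$ on the complement. Since $t^{3/2}+(1-t)^{3/2}\ge1/2$ on $[0,1]$, we get
\[
\E\min\{g_i(s),g_j(s')\}\ge\tfrac12\mu(s,s')^{3/2}-2\eta.
\]
Split the list into $J/2$ pairs, and use $g(s-c)^2+g'(s'-c)^2\ge\frac12\min(g,g')(s-s')^2$. As $\eta Q^3\le1$,
\[
C+1\ge\frac Q8\,\E\big[(S_1-S_2)^2\mu(S_1,S_2)^{3/2}\big].
\]
For $\Delta=\|s-s'\|\ge1$, take $k\ge1$ with $2\Delta\le4^k<8\Delta$. The width $\omega=\min(4^k,Q)$ lies in $[2\Delta,8\Delta)$ and has probability at least $\epsilon/(3\sqrt\Delta)$. Given this width, the density of $(S_1,S_2)$ at $(s,s')$ is at least $(\omega-\Delta)/(Q\omega^2)\ge1/(16Q\Delta)$. Therefore
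\begin{equation}
\iint_{\|s-s'\|\ge1}\|s-s'\|^{1/2}\mu(s,s')^{3/2}\,ds\,ds'\le\kappa:=\frac{384(C+1)}\epsilon.
\label{spread}
\end{equation}

\emph{Step 2: the cell is concentrated.} Let $v(a)$ be the measure of $\{\mu\ge a\}$, for $0<a\le1$. Suppose that $v(a)\ge4$. For each point of this set, at least half of the set is at distance $v(a)/4$ or more. So (\ref{spread}) gives $a^{3/2}v(a)^{5/2}\le4\kappa$. This inequality is trivial when $v(a)<4$. Integrating,
\begin{equation}
\int\min(\mu,a)=\int_0^av(t)\,dt\le\tfrac52(4\kappa a)^{2/5}.
\label{layers}
\end{equation}
Assume from now on that (\ref{cellbound}) fails. Then $p>1/2$ and $C<p^2$. Taking $a=1$ in (\ref{layers}) gives
\[
p\le\tfrac52\,[1536(p^2+1)/\epsilon]^{2/5}.
\]
Hence $p\le p_0$ and $\kappa\le\kappa_0$, where $p_0$ and $\kappa_0$ depend only on $\epsilon$.

Choose $a>0$ and then $r\ge1$ such that
\[
\tfrac52(4\kappa_0a)^{2/5}\le\epsilon/4,\qquad\kappa_0a^{-3/2}r^{-1/2}\le\epsilon/16.
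\]
Let $F=\{\mu\ge a\}$. By (\ref{layers}), the integral of $\mu$ outside $F$ is at most $\epsilon/4$, so $F$ has measure at least $1/4$. By (\ref{spread}), the pairs in $F^2$ at distance greater than $r$ have measure at most $\epsilon/16$. So for some point of $F$, the part of $F$ farther than $r$ from it has measure at most $\epsilon/4$. The circular ball $G$ of radius $r$ about that point satisfies
\[
p':=\int_G\mu\ge p-\epsilon/2\ge(1-\epsilon)p.
\]

\emph{Step 3: a concentrated cell does not beat an interval.} Take $B=\lceil2r/\epsilon\rceil$, and consider the width $\omega=\min(B,Q)$. The values of $\alpha$ whose arc contains $G$ have measure at least $(1-\epsilon)\omega$. Fix such an $\alpha$.

The function $\psi(s)=\int_{G\cap(-\infty,s]}\mu$ is 1-Lipschitz on $\mathbb R$, with range $[0,p']$. So the minimum in (\ref{cellbound}) is at least
\[
\min_{0\le b\le p'}\frac1J\sum_j\mu(S_j)1_G(S_j)(\psi(S_j)-b)^2-\frac{p_0^2}J\sum_j\big(\mu(S_j)-g_j(S_j)\big)_+.
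\]
Apply (\ref{ghyp}) with $A=\{g_j(s)<\mu(s)\}$. Since $t-t^{1+\delta_0}\le\delta_0$ on $[0,1]$, we get $\E(\mu(s)-g_j(s))_+\le2\delta_0$.

The first sum equals $A_2-2bA_1+b^2A_0$, where $A_i$ is an average of $J$ independent variables in $[0,p_0^i]$. Replacing each $A_i$ by its mean therefore changes the expected minimum by at most $2p_0^2/\sqrt J$. After this replacement, the substitution $t=\psi(s)$ turns the sum into
\[
\frac1\omega\int_0^{p'}(t-b)^2\,dt\ge\frac{p'^3}{12\omega}.
\]
Integrate over a set of such $\alpha$ of measure exactly $(1-\epsilon)\omega$, and recall that this width has probability at least $1-\epsilon$. All other contributions are nonnegative, so
\[
C\ge(1-\epsilon)^5p^3/12-2Bp_0^2(\delta_0+J^{-1/2}).
\]
The constants $p_0$ and $B$ do not depend on $J$ or $\delta_0$. Choose $J$ and $\delta_0$ so that the last term is at most $\epsilon/96\le\epsilon p^3/12$. Then $C\ge(1-6\epsilon)p^3/12$. Since $p^2\ge1+2\ln p$, this contradicts the failure of (\ref{cellbound}). \done

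\subsection{Proof of Theorem \ref{mse}}
Choose $m$ with $6/\sqrt m\le\delta_0$, and set $M_0=Jm$. Apply Lemma \ref{hide}, numbering the tags $0,\ldots,|\cT|-1$. Let the list, $W$ and a uniform index $j\in[J]$ be independent, and draw $T$ from $P_j(\cdot|W)$. For a large integer $H$, write $\langle s\rangle=\lfloor Hs/Q\rfloor$, and put
\[
X=\frac{\langle S_j\rangle+T/|\cT|}H,\qquad Y=(\langle S_1\rangle,\ldots,\langle S_J\rangle,W).
\]
Thus the tag occupies the low-order digits of $X$, the grid has $K=H|\cT|$, and $|X-S_j/Q|<1/H$. The law of the rounded list is a fixed rational table, because its entries are finite rational combinations of volumes of rational polytopes.

If the formula is satisfiable, the encoder sends $e_0(T)$. The decoder recovers $j$, except with probability $\eta$, and outputs $\langle S_j\rangle/H$. The distortion is at most $\eta+H^{-2}$.

Otherwise, take any code. Let $f_{z,s}(t)$ be the indicator that the letter formed from $\langle s\rangle$ and $t$ is encoded as $z$. For each $z$ there are at most $H$ such functions. Condition on a value $u$ that is exceptional for none of them. By Lemma \ref{hide},
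\[
\mu(s)=\E[f_{z,s}(T)|u],\qquad g_j(s)=\E_j[f_{z,s}(T)|W]
\]
satisfy (\ref{ghyp}), and $p=QP_z$, where $P_z=\Pr\{e(X)=z|u\}$. Put $\ell_z=l(z)\ln2$. Lemma \ref{cell} and the inequality $P_z\ln P_z\ge P_z-\exp(-\ell_z)-P_z\ell_z$ give
\[
\E\big[(S_j-Q\hat X)^21\{e(X)=z\}\,\big|\,u\big]\ge\frac{1-6\epsilon}{12}\big[P_z(3+2\ln Q-2\ell_z)-2\exp(-\ell_z)\big].
\]
If $\ell_z\ge\ln Q+3/2$, the right side is negative, and the inequality holds for every $u$. By Kraft's inequality, there are fewer than $5Q$ other indices $z$. For each of them, the excluded values of $u$ have probability at most $H\eta$. Summing over $z$ and averaging over $u$, we obtain
\[
\E(S_j-Q\hat X)^2\ge\frac{1-6\epsilon}{12}\big[1+2\ln Q-2\E\ell_{e(X)}\big]-QH\eta(3+2\ln Q).
\]
Also $\E(X-\hat X)^2\ge Q^{-2}\E(S_j-Q\hat X)^2-2/H$. Taking $H$ large and then $\eta$ small proves (i) and (ii).

With $l(z)=\log M'$, Lemma \ref{gap} gives the lower bound in (\ref{msebound}), since $\xi$ is arbitrary. The expression (\ref{line}) is affine in the expected length. It can therefore be averaged over the past and over time in the proof of Lemma \ref{gap}, which covers variable-rate schemes.

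For the upper bound, use a dithered uniform quantizer. The encoder draws $\vartheta$ uniformly from $\{0,1/n,\ldots,1-1/n\}$ and sends it in the first $\lceil\log n\rceil$ symbols. It then sends $z_i=\lfloor(M'-1)x_i+\vartheta\rfloor$. The decoder outputs $(z_i-\vartheta+\frac12)/(M'-1)$, clipped to $[0,1]$. On every sequence, the expected distortion is at most $1/(12(M'-1)^2)+O((\log n)/n)$. \done

\section{Hamming Distortion}
We end with the basic setting of \cite{RM}. Let $\Psi(\beta)=1-\beta\,(1-\exp(-1/\beta))$.

\begin{theorem}\label{ham}
In the Hamming family, $\Le(M,M')\le\Psi(M'/M)$, and blind schemes approach this bound. If $\hyp$, then for every integer $\beta\ge1$,
\[
\lim_{M\to\infty}\Le(M,\beta M)=\Psi(\beta).
\]
In particular, the limit at equal rates is $1/e$.
\end{theorem}
\pf Run the algorithm of Section 3 with $\cS=\cX$ and a uniformly random encoder. It is still efficient. Let $\beta=M'/M$, and let $p_1\ge p_2\ge\cdots$ be any distribution on $\cX$. Decode each cell to its first letter in this order. By Chebyshev's sum inequality, the probability of success is at least
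\[
\sum_{i\le M}p_i\Big(1-\frac1{M'}\Big)^{i-1}\ge\beta\Big[1-\Big(1-\frac1{M'}\Big)^M\Big]\sum_{i\le M}p_i\ge(1-\Psi(\beta))\sum_{i\le M}p_i.
\]
So (\ref{pi}) holds with $\Psi(\beta)$ on the right, and the direct part follows.

For the converse, we follow \cite{Fei,FHKS,KLMM}. It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a constant fraction of the edges monochromatic \cite{Pet}. Let $v$ be a random $r$-tuple of edges, and let $u$ consist of one random endpoint of each. A label of $v$ is one of the $6^r$ tuples of proper colorings of its edges. A label of $u$ is an element of $[3]^r$, and $\pi_{v,u}$ is the restriction map.

In the second case, the value of this game is at most any prescribed $\zeta>0$ for large $r$, by parallel repetition \cite{Raz}. In the first case, permuting the colors separately in each coordinate gives $6^r$ labelings $\ell_c$ of value 1. For every $v$, the map $c\mapsto\ell_c(v)$ is a bijection onto the labels of $v$.

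Let $g=\lfloor M/6^r\rfloor$, $M_1=6^rg$ and $\beta_1=\beta M/M_1$. The side information is $Y=(u,v_1,\ldots,v_k,\sigma)$. Here the $v_h$ are independent copies of $v$ given $u$, and $\sigma:[3]^r\to[k]$ is a uniform map. Given $Y$, the source is uniform on the list
\[
\{(v_h,b,i):\ h\in[k],\ \sigma(\pi_{v_h,u}(b))=h,\ i\in[g]\},
\]
which has exactly $M_1$ members.

In the first case, the encoder maps $(v,b,i)$ to $(c,i)$, where $\ell_c(v)=b$. The decoder finds $h=\sigma(\ell_c(u))$ and outputs $(v_h,\ell_c(v_h),i)$. So $D_M(P)=0$.

In the second case, the probability of success is at most $1/M_1$ times the expected number of cells that meet the list. For a cell $z$, let $n_z(v)$ be the number of its letters with first component $v$, and let $A_z(v)$ be the set of labels occurring in them. Put
\[
N_z=\sum_hn_z(v_h),\qquad B_{z,h}=\pi_{v_h,u}(A_z(v_h)).
\]
Then $\sum_zN_z=kM_1$, so at most $M_1/k$ cells have $N_z>k^2$.

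Fix $z$. Label each $v$ by a random member of $A_z(v)$, when there is one, and each $u$ by projecting the label of a random neighbor. This shows that, for $h\ne h'$,
\[
\Pr\{N_z\le k^2,\ B_{z,h}\cap B_{z,h'}\ne\emptyset\}\le k^4\zeta.
\]
When the sets $B_{z,h}$ are disjoint, the cell meets the list with probability at most $1-(1-1/k)^{N_z}$ over $\sigma$. This is concave in $N_z$, so the probability of success is at most
\[
\beta_1\big[1-(1-1/k)^{k/\beta_1}\big]+1/k+\beta_1k^6\zeta.
\]
Choose $k$ large, then $\zeta$ small, and let $M\to\infty$, so that $\beta_1\to\beta$. The bound comes arbitrarily close to $1-\Psi(\beta)$, and Lemma \ref{gap} completes the proof. \done

\begin{thebibliography}{99}\small
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{LL} T. Linder and G. Lugosi, ``A zero-delay sequential scheme for lossy coding of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2001.
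\bibitem{WM} T. Weissman and N. Merhav, ``On limited-delay lossy coding and filtering of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{GLL} A. Gy\"orgy, T. Linder and G. Lugosi, ``Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding,'' \emph{IEEE Trans. Signal Process.}, 2004.
\bibitem{GN} A. Gy\"orgy and G. Neu, ``Near-optimal rates for limited-delay universal lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{RM} A. Reani and N. Merhav, ``Efficient on-line schemes for encoding individual sequences with side information at the decoder,'' arXiv:0908.1510, 2009.
\bibitem{ME} D. Muresan and M. Effros, ``Quantization as histogram segmentation: optimal scalar quantizer design in network systems,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{TLB} Z. Tu, T. J. Li and R. S. Blum, ``On scalar quantizer design with decoder side information,'' \emph{Proc. CISS}, 2006.
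\bibitem{MZ} N. Merhav and J. Ziv, ``On the Wyner--Ziv problem for individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{WK} S. Watanabe and S. Kuzuoka, ``Universal Wyner--Ziv coding for distortion constrained general side-information,'' arXiv:1302.0050, 2013.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{KTRR} P. Koulgi, E. Tuncel, S. L. Regunathan and K. Rose, ``On zero-error source coding with decoder side information,'' \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{BV} R. Bruno and U. Vaccaro, ``Wyner's common information and the common entropy are NP-hard to compute,'' arXiv:2610.15402, and ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{DKKMS} I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra, ``Towards a proof of the 2-to-1 games conjecture?'' \emph{Proc. STOC}, 2018.
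\bibitem{KMS} S. Khot, D. Minzer and M. Safra, ``Pseudorandom sets in Grassmann graph have near-perfect expansion,'' \emph{Ann. of Math.}, 2023.
\bibitem{DMR} I. Dinur, E. Mossel and O. Regev, ``Conditional hardness for approximate coloring,'' \emph{SIAM J. Comput.}, 2009. Numbering as in arXiv:cs/0504062.
\bibitem{Fei} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, 1998.
\bibitem{FHKS} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan, ``Approximating the domatic number,'' \emph{SIAM J. Comput.}, 2002.
\bibitem{KLMM} S. Khot, R. J. Lipton, E. Markakis and A. Mehta, ``Inapproximability results for combinatorial auctions with submodular utility functions,'' \emph{Algorithmica}, 2008.
\bibitem{BF} S. Barman and O. Fawzi, ``Algorithmic aspects of optimal channel coding,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.
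\bibitem{Bor} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, 1982.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{Pet} E. Petrank, ``The hardness of approximation: gap location,'' \emph{Comput. Complexity}, 1994.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, 1998.
\end{thebibliography}
\end{document}
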